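\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dv}{\nabla\!\cdot}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Sharp Finite-Particle Rates and Evaporation\\ for Self-Masked Laplace Drifting}
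\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what $N$ particles learn under the original Laplace drifting field with masked self-interactions. Masking amounts exactly to subtracting a uniform background of density $K_h(0)/N$ from the model. On the torus, in every dimension, we prove terminal-time convergence for smooth positive data and initial densities at a small fixed bandwidth, with no assumption on the trajectory. At a suitable polynomial time, the cloud is closer to the data in maximum mean discrepancy than an independent sample, its root residual velocity is $O(N^{-2/3})$, and its error on smooth test functions is of order $1/N$. The last rate is sharp: the leading error is the background, and it disappears when the mask is removed. On the real line, the background has infinite mass and the cloud evaporates. For every log-Lipschitz target, every small bandwidth, every $N\ge2$, and all distinct initial positions, all gaps between particles diverge exponentially. Without the mask, the cloud stays bounded for targets such as the logistic law.
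\end{abstract}

\section{Introduction}

A drifting model~\citep{deng2026} trains a one-step generator by repeatedly displacing its outputs along a kernel field. For the Laplace kernel $K_h(u)=c_dh^{-d}e^{-|u|/h}$ and a measure $\alpha$, the mean shift is
\begin{equation}
 M_\alpha(z):=\frac{\int(y-z)K_h(z-y)\,\alpha(\dd y)}{\int K_h(z-y)\,\alpha(\dd y)}.
 \label{eq:shift}
\end{equation}
Let $\nu$ be the data law, and let $\mu^N_{x,-i}$ be the empirical measure of the points $x_j$ with $j\ne i$. With a fixed latent batch, exact regression, and small steps, the generated points follow
\begin{equation}
 \dot X_i=M_\nu(X_i)-M_{\mu^N_{X,-i}}(X_i),\qquad i=1,\ldots,N.
 \label{eq:ode}
\end{equation}
Leaving particle $i$ out of its own repulsion is the \emph{self-mask} of the original implementation.

\citet{bala2026} analyzed \eqref{eq:ode} through the joint entropy of the particles, and observed that the mask removes a self-interaction correction from the entropy identity. The resulting bounds concern the time-averaged velocity. They assume quadrature, scale-alignment, and localization estimates along the trajectory. That work leaves open whether the particles approach the data law, whether a terminal-time guarantee holds, and whether the cloud remains confined on long horizons.

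Our answers start from an identity: masking is the same as subtracting $\kappa\,\Leb$ from the empirical measure, where $\kappa=K_h(0)/N$. On the unit torus, the masked field therefore vanishes at the mixture $(1-\kappa)\nu+\kappa\,\Leb$. This bias is far below the sampling noise $N^{-1/2}$ of the initial cloud. We prove that the dynamics damp the noise so strongly that the bias becomes the leading error. At an explicit time $T_N$, for every smooth $\varphi$,
\begin{equation}
 \sum_{i=1}^N\varphi(X_i(T_N))-N\int\varphi\dd\nu\ \longrightarrow\ K_h(0)\Big(\int\varphi\dd x-\int\varphi\dd\nu\Big)\quad\text{in }L^1(\mathbb P).
 \label{eq:limit}
\end{equation}
The left side is not normalized. For an independent sample from $\nu$ it would have size $\sqrt N$. In effect, the mask takes $K_h(0)\asymp h^{-d}$ particles from the data law and spreads them uniformly, however large $N$ is. Without the mask, the limit is zero.

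In Euclidean space, a uniform background would require infinitely many particles. On the line we prove that the whole cloud is then lost. For log-Lipschitz targets and small $h$, every trajectory with distinct particles eventually has at most one particle in any given bounded interval. No batch size prevents this. For logistic data, restoring the self-interaction does.

The torus analysis must handle a field that is not a gradient and a kernel with a cusp. We linearize around the population flow and construct Sobolev inner products in which the linearization is dissipative. Positivity of the empirical measure then bounds the Lipschitz norm of the velocity error by a power of the maximum mean discrepancy (MMD). This bound replaces the quadrature assumptions. The evaporation proof is independent of this analysis and elementary.

\paragraph{Related work.}
The companion kernel used below is due to \citet{franz2026}. \citet{lee2026} study its identifiability properties and show that a small field does not exclude escape of mass. For the conservative field, \citet{bala2026} obtains a conditional root residual rate $N^{-1/(d+4)}$ with shrinking bandwidth. \citet{steph2026} prove polynomial lower bounds for population Laplace drifting over classes of finite smoothness, and local convergence for a multihead variant. The closest particle result we know is by \citet{agazzi2026}. For a conservative resolvent-kernel field with uniform target, they prove a quantitative diffusive limit and, on the circle, a time-uniform Wasserstein rate $N^{-1/2}$. We treat the displacement field, nonuniform targets, and all dimensions, but on finite horizons. The preprint \citet[Proposition 4.5]{sb2026} notes that masking only the model batch creates an outward velocity when that batch coincides with the data batch. Our results describe the long-run effect of the mask.

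Several of our tools are adapted from elsewhere. These are modulated energies~\citep{serfaty2020}, entropy relative to the mean-field law~\citep{jabin2018}, joint-entropy dissipation for deterministic particles~\citep{banerjee2025,bala2026}, comparison with a limiting diffusion~\citep{agazzi2026}, and polynomial decay by Sobolev interpolation~\citep{chizat2026}. Errors of order $1/N$ are familiar for \emph{expectations} in mean-field diffusions~\citep{delarue2025}, whereas \eqref{eq:limit} concerns a single realization. Accuracy beyond independent sampling has been observed numerically for other deterministic samplers~\citep{hess2026}.

\section{Self-masked Drifting: Set-up and Assumptions}

The state space is $\R^d$ or $\T^d=\R^d/\mathbb Z^d$. Define the normalized companion kernel $\overline L_h(u)=(1+|u|/h)K_h(u)/(d+1)$. On $\T^d$, both kernels are periodized, and \eqref{eq:shift} is the mean shift of the periodic extension of $\alpha$. Since $(d+1)h^2\nabla\overline L_h(u)=-uK_h(u)$ on $\R^d$, in both settings
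\begin{equation}
 M_\alpha=(d+1)h^2\,\frac{\nabla\rho_\alpha}{Q_\alpha},\qquad Q_\alpha:=K_h*\alpha,\qquad\rho_\alpha:=\overline L_h*\alpha.
 \label{eq:companion}
\end{equation}
Write $\mu_x^N=N^{-1}\sum_i\delta_{x_i}$ and $\mu_t^N=\mu^N_{X(t)}$. The \emph{unmasked} system is \eqref{eq:ode} with $\mu_X^N$ in place of $\mu^N_{X,-i}$. For either system, the mean squared residual velocity is
\[
 \mathsf V_N(t):=\frac1N\sum_i|\dot X_i(t)|^2.
\]
Both vector fields are locally Lipschitz with at most linear growth, so the flows are global. The sets $\{x_i=x_j\}$ are invariant in both time directions, so distinct particles never collide.

\begin{proposition}[The mask is a uniform background]
\label{prop:mask}
Let $N\ge2$ and $\kappa=K_h(0)/N$. Then
\[
 M_{\mu^N_{x,-i}}(x_i)=M_{\mu_x^N-\kappa\Leb}(x_i)\qquad\text{for all $x$ and $i$}.
\]
On $\T^d$, if $\kappa<1$, the field $M_\nu-M_{\mu-\kappa\Leb}$ vanishes identically at $\mu=\nu_\kappa:=(1-\kappa)\nu+\kappa\,\Leb$.
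\end{proposition}

\begin{proof}
Subtracting $N^{-1}\delta_{x_i}$ from $\mu_x^N$ lowers $Q(x_i)$ by $\kappa$. It leaves $\nabla\rho(x_i)$ unchanged, because $\nabla\overline L_h(0)=0$. Subtracting $\kappa\,\Leb$ has the same two effects. Both claims follow because \eqref{eq:companion} is unchanged when $\alpha$ is multiplied by a constant.
\end{proof}

We treat the two systems together by setting $\kappa=K_h(0)/N$ with the mask and $\kappa=0$ without it.

\begin{assumption}[Data and initialization on the torus]
\label{ass:torus}
The laws $\nu$ and $\mu_0$ have positive $C^\infty$ densities on $\T^d$, and $X_1(0),\ldots,X_N(0)$ are independent with law $\mu_0$.
\end{assumption}

The two densities need not be close. Let $\norm{\cdot}_s$ be the norm of $H^s(\T^d)$, and let $\MMD^2(\mu,\nu)=\iint K_h(x-y)\,(\mu-\nu)(\dd x)(\mu-\nu)(\dd y)$. We use the exponents
\[
 a=\frac{d+1}2,\qquad\gamma=\frac d{2d+1},\qquad\beta=\gamma\,\frac{d+1}{d+2}\ge\frac29.
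\]
For fixed $h$, $\MMD(\mu,\nu)$ is equivalent to $\norm{\mu-\nu}_{-a}$. An independent sample from $\nu$ has $\E\,\MMD^2\asymp1/N$.

\section{Finite-particle Rates on the Torus}

\begin{theorem}[Terminal-time rates]
\label{thm:terminal}
Let Assumption~\ref{ass:torus} hold, let $\lambda\ge2$, and put $s_*=2a\lambda+a+1$. There is $h_0=h_0(d,\nu,\mu_0,\lambda)>0$ with the following property. For each $h\le h_0$ there is $C<\infty$ such that, for both systems, all $N\ge2$, and all $1\le t\le N^\beta$,
\begin{align}
 \E\,\MMD^2(\mu_t^N,\nu)&\le C\big(t^{-2\lambda}+N^{-1}t^{-1/(d+1)}\big),\label{eq:mmd}\\
 \E\,\mathsf V_N(t)&\le C\big(t^{-2\lambda}+N^{-1}t^{-(d+2)/(d+1)}\big),\label{eq:vel}\\
 \E\norm{\mu_t^N-\nu-\kappa(\Leb-\nu)}_{-s_*}&\le C\big(t^{-\lambda}+N^{-1}t^{-1/(d+1)}\big).\label{eq:exp}
\end{align}
\end{theorem}

In each bound, the first term is the relaxation of the population flow, and the second comes from the initial sampling noise. The proof is in Appendices~\ref{app:linear}--\ref{app:terminal}. Substituting $\lambda=5$ and $t=N^\beta$ gives the following rates.

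\begin{corollary}[Sharp rate and exact bias]
\label{cor:sharp}
In Theorem~\ref{thm:terminal}, take $\lambda=5$, $T_N=N^\beta$, and $\zeta=\beta/(d+1)$. Then
\[
 \E\,\MMD^2(\mu^N_{T_N},\nu)\le CN^{-1-\zeta},\qquad
 \big(\E\,\mathsf V_N(T_N)\big)^{1/2}\le CN^{-\frac{3d+1}{4d+2}}\le CN^{-2/3}.
\]
With the mask,
\[
 \E\norm{N(\mu^N_{T_N}-\nu)-K_h(0)(\Leb-\nu)}_{-s_*}\le CN^{-\zeta}.
\]
Without the mask, $\E\norm{N(\mu^N_{T_N}-\nu)}_{-s_*}\le CN^{-\zeta}$.
\end{corollary}

This proves \eqref{eq:limit}. For every nonuniform target, the masked error in $H^{-s_*}$ has exact order $1/N$, and the unmasked error is smaller by a power of $N$. The residual exponent is at least $2/3$ in every dimension.

A joint-entropy argument reaches horizons proportional to $N$, the order used by \citet{bala2026}. Let $e_N$ be $N^{-1/2}$ for $d=1$, $N^{-1/2}\log(1+N)$ for $d=2$, and $N^{-1/d}$ for $d\ge3$.

\begin{theorem}[Horizons of order $N$]
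\label{thm:long}
In the setting of Theorem~\ref{thm:terminal}, after decreasing $h_0$, for each $h\le h_0$ there are $c,C>0$ such that, for $1\le T\le cN$,
\begin{align}
 \frac1T\int_{T/2}^T\E\big[\mathsf V_N(t)+\MMD^2(\mu_t^N,\nu)+\norm{\mu_t^N-\nu}_{-s_*}\big]\dd t&\le C\big(T^{-\lambda}+N^{-1}\big),\label{eq:long}\\
 \E\,W_1(\mu_T^N,\nu)&\le C\big(T^{-\lambda}+e_N+\sqrt{T/N}\big).\label{eq:w1}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. By \eqref{eq:w1}, the cloud converges to the data along any sequence of terminal times with $T\to\infty$ and $T/N\to0$. For $d\ge3$ and $N^{1/(d\lambda)}\le T\le cN^{1-2/d}$, the error is $O(N^{-1/d})$. No measure with $N$ atoms achieves a better order.

\section{Evaporation in Euclidean Space}

On $\R^d$ there is no probability measure $\nu_\kappa$, which suggests that particles leak to infinity. In one dimension this happens on every trajectory with distinct particles.

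\begin{theorem}[Evaporation on the line]
\label{thm:evap}
Let $\nu$ be a positive density on $\R$ whose logarithm is $\ell$-Lipschitz, and let $h\ell\le1/25$. Fix any $N\ge2$ and any distinct initial positions.
\begin{enumerate}
\item[(i)] For the masked system there is $c>0$ such that, for all large $t$,
\begin{equation}
 \min_{i\ne j}|X_i(t)-X_j(t)|\ge e^{ct},\qquad\mathsf V_N(t)\ge e^{ct}.
 \label{eq:blow}
\end{equation}
\item[(ii)] Suppose also that $(\log\nu)'$ has nonzero limits at $\pm\infty$. Then the unmasked system satisfies $\sup_{t\ge0}\max_i|X_i(t)|<\infty$.
\end{enumerate}
\end{theorem}

Part (i) covers logistic, Laplace, and Student laws and their finite mixtures. It applies when $Nh\gg\log N$, and when the initial particles are exact samples from $\nu$. Part (ii) covers the logistic and Laplace laws, so for these targets the divergence is caused by the mask.

The proof combines two monotonicity estimates. The rightmost particle either advances at a definite speed or separates exponentially from its neighbor. A barrier function shows that the particles behind it cannot follow at that speed while staying close. The last gap therefore diverges, and the argument repeats with the next gap.

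In higher dimensions we prove divergence in two situations.

\begin{proposition}[Divergence in every dimension]
\label{prop:high}
Consider the masked system on $\R^d$ with any $h>0$ and $N\ge2$.
\begin{enumerate}
\item[(i)] If $M_\nu$ is bounded, there is $g_*<\infty$ such that \eqref{eq:blow} holds on every trajectory whose pairwise distances all exceed $g_*$ at some time.
\item[(ii)] Suppose $\nu$ is supported on an affine subspace of codimension at least $N-1$. Project the particles onto its orthogonal complement. The $(N-1)$-volume of the projected simplex equals $e^t$ times its initial value. Hence almost every trajectory is unbounded.
\end{enumerate}
\end{proposition}

Under (i), $\E\,\mathsf V_N(t)$ grows exponentially for every initial law with a positive density. For such targets, the constants in the Laplace residual bound of \citet{bala2026} cannot be uniform in the horizon. The proofs for this section are in Appendix~\ref{app:evap}.

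\section{Conclusion and Limitations}

On the torus, Laplace drifting with finitely many particles converges to the data without assumptions on its trajectory, and it improves on independent sampling. The self-mask simplifies the entropy identity, but it produces the leading error on smooth test functions. On the line it destroys confinement for every batch size.

The torus results need smooth positive densities and a bandwidth that is small relative to both. We have not tracked the dependence of the constants on $h$ and $d$. The rate $1/N$ and the Wasserstein rate for $d\ge3$ are sharp, but we do not claim this for the MMD and velocity exponents. We do not control the torus dynamics beyond time $cN$. We also do not estimate the evaporation time, and evaporation from typical initial data with many particles remains open for $d\ge2$. Finally, all results concern the idealized system \eqref{eq:ode} and its unmasked version. Fresh minibatches, additional normalizations, and inexact regression change the dynamics.

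\clearpage
\appendix

\section{The Linearized Field}
\label{app:linear}

Appendices~\ref{app:linear}--\ref{app:entropy} concern $\T^d$. We assume $(d+1)h^2\le1$ and rescale time to remove this factor from \eqref{eq:companion}. This changes only the constants in the theorems. We also assume $\kappa\le h^2$. For fixed $h$, this excludes finitely many $N$, which are covered by enlarging $C$. In Appendices~\ref{app:linear} and~\ref{app:pop}, constants are independent of $h$ and $\kappa$.

Set $J=(1-\Delta)^{1/2}$, $\Lambda=(1-h^2\Delta)^{1/2}$, and $\langle w,w'\rangle_s=\int J^sw\,J^sw'$. The Fourier transform of $K_h$ is $(1+h^2|\xi|^2)^{-a}$, and differentiating in $\xi$ gives that of $\overline L_h$. Thus
\[
 Q_w=\Lambda^{-2a}w,\qquad\rho_w=\Lambda^{-2a-2}w.
\]
Dissipation is measured by
\begin{equation}
 \cD_s(w):=\norm{\Lambda^{-a-1}w}_{s+1}\ \ge\ \norm{\Lambda^{-a}w}_s\ \ge\ \norm{w}_{s-a}.
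 \label{eq:diss}
\end{equation}
We use the standard Moser product and composition estimates, and the periodic form of the inequality of \citet{kato1988}: for $s\ge1$,
\begin{equation}
 \norm{J^s(fg)-fJ^sg}_0\le C\big(\norm f_{W^{1,\infty}}\norm g_{s-1}+\norm f_s\norm g_\infty\big).
 \label{eq:kp}
\end{equation}

For a measure $g$ with $q_g:=Q_g-\kappa>0$, define
\[
 b_g=\nabla\rho_g/q_g,\qquad v[g]=\nabla\rho_\nu/Q_\nu-b_g.
\]
By Proposition~\ref{prop:mask}, $\dot X_i=v[\mu_t^N](X_i)$ and $v[\nu_\kappa]=0$. Let $g$ be a smooth density, let $\omega_g=g/q_g$, and let $\mu=g+w$. Direct subtraction gives
\begin{equation}
 u:=v[\mu]-v[g]=\frac{b_gQ_w-\nabla\rho_w}{q_g+Q_w}=u_0-\frac{uQ_w}{q_g},\qquad u_0:=\frac{b_gQ_w-\nabla\rho_w}{q_g}.
 \label{eq:u}
\end{equation}
Consequently,
\begin{equation}
 -\dv(\mu v[\mu])+\dv(gv[g])=\cL_gw-\dv\cN,\qquad\cN:=u\,(w-\omega_gQ_w),
 \label{eq:pert}
\end{equation}
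where $\cL_g=\cL[v[g],\omega_g,\omega_gb_g]$ and
\[
 \cL[V,\omega,B]w:=\dv(-Vw+\omega\nabla\rho_w-BQ_w).
\]
At high frequencies, the last term has higher order than the dissipative middle term. The next lemma shows that its leading part is antisymmetric.

\begin{lemma}[Commutators uniform in the bandwidth]
\label{lem:comm}
For $s,\tau\in\R$ there are $k,C$ such that, for all smooth $\phi,B,w$,
\begin{align}
 |\langle w,\dv(\phi\nabla\rho_w)\rangle_s|&\le C\norm\phi_{C^k}\cD_s(w)^2,\label{eq:c1}\\
 |\langle w,\dv(B\Lambda^{-2\tau}w)\rangle_s|&\le C\norm B_{C^k}\norm{\Lambda^{-\tau}w}_s^2,\label{eq:c2}\\
 \norm{\Lambda^\tau(\phi\Lambda^{-\tau}w)-\phi w}_0&\le Ch\norm\phi_{C^k}\norm w_0.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $P=J^s\Lambda^\tau$. Its symbol satisfies $|\nabla\log P(\xi)|\le C/\langle\xi\rangle$. The mean value theorem and Peetre's inequality give, for some $k'$,
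\[
 |P(\xi)/P(\eta)-1|\le C\langle\xi-\eta\rangle^{k'}/\langle\xi\rangle.
\]
The operator $E_\phi=P\phi P^{-1}-\phi$ has Fourier kernel $\widehat\phi(\xi-\eta)(P(\xi)/P(\eta)-1)$. Young's inequality therefore gives $\norm{E_\phi y}_1\le C\norm\phi_{C^k}\norm y_0$. When $s=0$, we also have $|\nabla\log P|\le Ch$, and the same argument gives \eqref{eq:c3}.

With $y=J^s\Lambda^{-\tau}w$, the pairing in \eqref{eq:c2} equals
\[
 \langle y,\dv(PBP^{-1}y)\rangle_0=\frac12\int(\dv B)y^2+\langle y,\dv E_By\rangle_0.
\]
This proves \eqref{eq:c2}. With $\tau=a+1$, the pairing in \eqref{eq:c1} equals $-\langle\nabla y,(\phi+E_\phi)\nabla y\rangle_0$, which proves \eqref{eq:c1}.
\end{proof}

\begin{lemma}[Dissipative inner products]
\label{lem:inner}
For each $s\in\R$ there are $k,\eps_0,c,C>0$ and a symmetric nonnegative bilinear form $\cB_s$ on mean-zero distributions, bounded on every $H^{-j}$, with the following property. Put
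\[
 (w,w')_s=\langle w,w'\rangle_s+\cB_s(w,w'),\qquad|w|_s=(w,w)_s^{1/2}\asymp\norm w_s.
\]
Suppose that $h\le\eps_0$, $\norm{\omega-1}_{C^k}\le\eps_0$, $\norm V_{C^k}\le e$, and $\norm{B-\nabla\log\nu}_{C^k}\le\eps_0+e$ for some $e\ge0$. Then every smooth mean-zero $w$ satisfies
\[
 (w,\cL[V,\omega,B]w)_s\le-c\,\cD_s(w)^2+Ce\norm w_s^2.
\]
\end{lemma}

\begin{proof}
Let $\cL^h=\cL[0,1,\nabla\log\nu]$. Nonzero frequencies have $|\xi|\ge2\pi$, so \eqref{eq:c2} gives
\[
 \langle w,\cL^hw\rangle_s\le-\tfrac12\cD_s(w)^2+C\norm{\Lambda^{-a}w}_s^2.
\]
The ratio of the symbols of $\norm{\Lambda^{-a}w}_s^2$ and $\cD_s(w)^2$ is at most $h^2+\langle\xi\rangle^{-2}$. For small $h$, it follows that
\[
 \langle w,\cL^hw\rangle_s\le-\tfrac14\cD_s(w)^2+C_0\norm{\Pi w}_0^2,
\]
where $\Pi$ projects onto a fixed finite set of Fourier modes.

Let $\cL^0w=\dv(\nabla w-w\nabla\log\nu)$ be the Fokker--Planck operator, and set
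\[
 \cB_s(w,w')=2C_0\int_0^\infty\langle\Pi e^{t\cL^0}w,\Pi e^{t\cL^0}w'\rangle_0\dd t.
\]
By the spectral gap and elliptic regularity, the adjoint semigroup sends each Fourier mode to a constant exponentially fast in every $H^j$. Hence $\cB_s$ is bounded on every mean-zero $H^{-j}$. It satisfies $\cB_s(w,\cL^0w)=-C_0\norm{\Pi w}_0^2$. Since $\norm{(\cL^h-\cL^0)w}_{s-a-4}\le Ch^2\norm w_{s-a}$, we obtain from \eqref{eq:diss}
\[
 (w,\cL^hw)_s\le-(\tfrac14-Ch^2)\cD_s(w)^2.
\]
By \eqref{eq:c1}, and \eqref{eq:c2} with $\tau=0$ and $\tau=a$, the difference $\cL[V,\omega,B]-\cL^h$ contributes at most $C\eps_0\cD_s(w)^2+Ce\norm w_s^2$ to the pairing $\langle\cdot,\cdot\rangle_s$. It contributes at most $C(\eps_0+e)\norm w_{s-a}^2$ to $\cB_s$. Taking $\eps_0$ small completes the proof.
\end{proof}

\section{Convergence of the Population Flow}
\label{app:pop}

We include the background in the population equation:
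\begin{equation}
 \partial_t\bar\mu_t+\dv(\bar\mu_tv[\bar\mu_t])=0,\qquad\bar\mu_0=\mu_0.
 \label{eq:pop}
\end{equation}

\begin{proposition}
\label{prop:pop}
Let $m\ge d/2+a+2$ and $\lambda\ge2$. For all sufficiently small $h$, equation \eqref{eq:pop} has a global smooth solution, and
\[
 \bar\mu_t\ge c,\qquad q_{\bar\mu_t}\ge c,\qquad\norm{\bar\mu_t-\nu_\kappa}_m\le C(1+t)^{-\lambda}.
\]
\end{proposition}

\begin{proof}
The map $\mu\mapsto v[\mu]$ is smooth and gains at least two derivatives where $q_\mu>0$. Standard transport theory gives a local smooth solution. It continues as long as its $H^m$ norm is bounded and $q_{\bar\mu_t}$ is bounded away from zero.

\emph{An approximate solution.} Let $f_t=e^{t\cL^0}\mu_0$. It is uniformly positive and converges to $\nu$ exponentially in every $C^j$. Put $g_t=(1-\kappa)f_t+\kappa$. With $F_h(f)=\nabla\rho_f/Q_f$ and $F_0(f)=\nabla\log f$, we have
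\[
 v[g_t]=F_h(\nu)-F_h(f_t),\qquad\partial_tf_t=-\dv\{f_t(F_0(\nu)-F_0(f_t))\}.
\]
On bounded sets of uniformly positive densities, $F_h-F_0$ is Lipschitz from $C^{j+3}$ to $C^j$ with constant $O(h^2)$. Since $\kappa\le h^2$, the following bounds hold in every $C^j$:
\begin{gather*}
 \partial_tg_t+\dv(g_tv[g_t])=O(h^2e^{-ct}),\qquad v[g_t]=O(e^{-ct}),\\
 \omega_{g_t}=1+O(h^2),\qquad\omega_{g_t}b_{g_t}=\nabla\log\nu+O(h^2+e^{-ct}).
\end{gather*}
In particular, Lemma~\ref{lem:inner} applies to $\cL_{g_t}$ with error parameter $O(e^{-ct})$.

\emph{The nonlinear terms.} Put $w=\bar\mu_t-g_t$, $M=m+2a\lambda$, and $y_s=|w|_s$ for $s\in\{m,M\}$. Initially $y_M\le Ch^2$. Work on an interval on which
\begin{equation}
 y_M\le h^{3/2},\qquad\int_0^ty_m\le1.
 \label{eq:boot}
\end{equation}
Because $2a\ge a+1$ and $s-a>d/2+1$,
\[
 \norm{Q_w}_{s+1}\le\cD_s(w),\qquad\norm{\nabla\rho_w}_{s+1}\le h^{-1}\cD_s(w),\qquad\norm w_{C^1}\le C\cD_s(w).
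\]
The denominator of $u$ in \eqref{eq:u} is bounded below, and its numerator is bounded. The Moser estimates give $\norm u_{s+1}\le Ch^{-1}\cD_s(w)$. Also $\norm u_{C^1}\le C\norm w_{C^2}\le Cy_m$. By \eqref{eq:kp} and the product estimates,
\begin{align*}
 |(w,\dv\cN)_s|&\le C\norm u_{C^1}y_s^2+Cy_s\norm u_{s+1}\big(\norm w_{C^1}+\norm{Q_w}_{s+1}\big)\\
 &\le Cy_my_s^2+Ch^{1/2}\cD_s(w)^2.
\end{align*}
For small $h$, \eqref{eq:pert} and Lemma~\ref{lem:inner} now yield
\begin{equation}
 \frac12\frac{\dd}{\dd t}y_s^2\le-c\,\cD_s(w)^2+C(e^{-ct}+y_m)y_s^2+Ch^2e^{-ct}y_s.
 \label{eq:energy}
\end{equation}

\emph{Decay.} Gronwall's inequality with $s=M$ gives $y_M\le Ch^2$. Interpolation between $H^{m-a}$ and $H^M$ gives
\begin{equation}
 \cD_m(w)^2\ge\norm w_{m-a}^2\ge c\,y_m^{2+1/\lambda}y_M^{-1/\lambda}.
 \label{eq:interp}
\end{equation}
Let $z$ be $h^{-2}y_m$ times the integrating factor of the middle term in \eqref{eq:energy}. This factor is bounded above and below by \eqref{eq:boot}. Then $z(0)\le C$ and $\dot z\le-cz^{1+1/\lambda}+Ce^{-ct}$. For large $A$, the function $A(1+t)^{-\lambda}$ is a supersolution. Hence $y_m\le Ch^2(1+t)^{-\lambda}$. For small $h$ both bounds in \eqref{eq:boot} are strict, so they hold for all time. The proposition follows from the properties of $g_t$.
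\end{proof}

Let $\cL_t=\cL_{\bar\mu_t}$. This is a transport operator with smooth coefficients plus an operator that is bounded on every $H^s$. It therefore has a propagator $S(t,\tau)$ on every mean-zero $H^s$.

\begin{corollary}[Linear decay]
\label{cor:lin}
Let $\mathcal I=\{1-a,-a,-a-1,-2a,-s_*\}$. For sufficiently small $h$, all $s'\le s$ in $\mathcal I$, all $t\ge\tau\ge0$, and all smooth mean-zero $w$,
\begin{align}
 (w,\cL_tw)_s&\le-c\norm w_{s-a}^2+C(1+t)^{-2}\norm w_s^2,\label{eq:lin}\\
 \norm{S(t,\tau)w}_{s'}&\le C(1+t-\tau)^{-(s-s')/(2a)}\norm w_s.\label{eq:decay}
\end{align}
\end{corollary}

\begin{proof}
Choose $k$ that works in Lemma~\ref{lem:inner} for all $s\in\mathcal I$. Apply Proposition~\ref{prop:pop} with $m$ so large that $H^m\subset C^{k+3}$. In $C^k$ we then have $v[\bar\mu_t]=O((1+t)^{-\lambda})$, $\omega_{\bar\mu_t}=1+O(h^2)$, and $b_{\bar\mu_t}=\nabla\log\nu+O(h^2+(1+t)^{-\lambda})$. Lemma~\ref{lem:inner} gives \eqref{eq:lin}, and Gronwall's inequality gives \eqref{eq:decay} for $s'=s$.

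For $s'<s$, put $\lambda'=(s-s')/(2a)$ and $y=|S(t,\tau)w|_{s'}$. Interpolating as in \eqref{eq:interp} gives
\[
 \dot y\le-cy^{1+1/\lambda'}\norm w_s^{-1/\lambda'}+C(1+t)^{-2}y.
\]
Integration proves \eqref{eq:decay}, which extends to mean-zero $w\in H^s$ by density.
\end{proof}

\section{Proof of the Terminal-time Rates}
\label{app:terminal}

From now on $h$ is fixed. Constants may depend on $h$, but not on $N$ or $t$. Since $K_h$ is bounded below on the torus, particle velocities are bounded uniformly over $N$ and all configurations. Set
\[
 w_t=\mu_t^N-\bar\mu_t,\qquad D_t=\norm{w_t}_{-a}^2,
\]
and define $u,u_0,\cN$ by \eqref{eq:u}--\eqref{eq:pert} with $g=\bar\mu_t$. The kernel $G$ of $J^{-2a}$ is the periodized Laplace kernel of bandwidth one. We adopt the convention $\nabla G(0)=\nabla K_h(0)=0$.

\begin{lemma}[Nonlinear estimates for empirical measures]
\label{lem:nonlin}
There is $\eps_1>0$ such that the following holds whenever $D\le\eps_1$. We have $q_{\mu^N}\ge c$ and, for $\mathcal K\in\{G,K_h\}$,
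\begin{equation}
 \norm{\nabla\mathcal K*w}_\infty+\norm{\nabla u}_\infty\le CD^\gamma,\qquad\norm u_a\le CD^{1/2},\qquad\norm\cN_{-a}\le CD.
 \label{eq:lip}
\end{equation}
For every Lipschitz vector field $U\in H^a$,
\begin{equation}
 \Big|\int U\cdot(\nabla\mathcal K*w)\dd w\Big|\le C\big(\norm{\nabla U}_\infty D+\norm U_aD^{1/2+\gamma}\big).
 \label{eq:cubic}
\end{equation}
\end{lemma}

\begin{proof}
The space $H^a$ is an algebra embedded in $C^0$, because $a>d/2$. The functions $Q_w$, $\nabla\rho_w$, and $\nabla^2\rho_w$ have $H^a$ norm $O(D^{1/2})$. This gives the lower bound on $q_{\mu^N}$ and the bound on $\norm u_a$. By duality, $\norm{uw}_{-a}\le C\norm u_a\norm w_{-a}$, which gives the bound on $\cN$.

Let $0\le\chi_r\le1$ be a smooth cutoff at scale $r\le1/8$, equal to one on $B(0,r)$ and supported in $B(0,2r)$. Then $\norm{\chi_r}_a\le Cr^{d/2-a}=Cr^{-1/2}$. Since $|\nabla^j\mathcal K(x)|\le C_j|x|^{1-j}$ for $j\ge1$, summing over dyadic annuli also gives $\norm{(1-\chi_r)\nabla\mathcal K}_a\le Cr^{-1/2}$. Positivity of $\mu^N$ implies $|w|\le\mu^N+\bar\mu=2\bar\mu+w$ as measures. Therefore
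\[
 |\nabla\mathcal K*w|\le C\chi_r*(2\bar\mu+w)+Cr^{-1/2}D^{1/2}\le C\big(r^d+r^{-1/2}D^{1/2}\big).
\]
The choice $r=D^{1/(2d+1)}$ gives $CD^\gamma$. Differentiating \eqref{eq:u} now bounds $\nabla u$, because $\gamma<1/2$.

The integral in \eqref{eq:cubic} equals
\begin{equation}
 \frac12\iint(U(x)-U(y))\cdot\nabla\mathcal K(x-y)\,w(\dd x)\,w(\dd y).
 \label{eq:sym}
\end{equation}
The integrand is continuous, also on the diagonal, so this expression converges under mollification of $w$. Mollification increases neither $\norm w_{-a}$ nor $\norm{\nabla G*w}_\infty$. We may thus take $w$ smooth. With $\psi=G*w$,
\[
 \int w\,U\cdot\nabla\psi=\int J^a\psi\,\{J^a(U\cdot\nabla\psi)-U\cdot\nabla J^a\psi\}-\frac12\int(\dv U)(J^a\psi)^2.
\]
Now $\norm\psi_a\le D^{1/2}$ and $\norm{\nabla\psi}_\infty\le CD^\gamma$, so \eqref{eq:kp} proves \eqref{eq:cubic} for $G$. Finally, $K_h-h^{-2a}G$ has Fourier coefficients $O(\langle\xi\rangle^{-2a-2})$. Its contribution is at most $C\norm U_aD$ by the algebra property.
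\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:terminal}]
\emph{Step 1: stability.} While $D_t\le\eps_1$, the field $v[\mu_t^N]$ is Lipschitz and transports $\mu^N_t$. By \eqref{eq:pert}, $\partial_tw=\cL_tw-\dv\cN$. In particular,
\begin{equation}
 w_t=S(t,0)w_0-\int_0^tS(t,\tau)\dv\cN_\tau\dd\tau,\qquad\norm{\dv\cN_\tau}_{-a-1}\le CD_\tau.
 \label{eq:duhamel}
\end{equation}
The particles are almost surely distinct, so $D_t=\iint G\dd w_t\dd w_t$ can be differentiated directly. Its diagonal terms are constant, in agreement with $\nabla G(0)=0$. The pairings of $w$ with transport terms then have the form \eqref{eq:sym}. The other pairings are continuous in $w\in H^{-a}$. By mollification, \eqref{eq:lin} with $s=-a$ therefore applies to $w_t$, and to $w_t$ minus any smooth mean-zero function.

Use \eqref{eq:cubic} with $U=u$ for the term $uw$ in $\cN$. Use \eqref{eq:lip} for the term $\omega_{\bar\mu}uQ_w$ and for the form $\cB_{-a}$. This gives
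\begin{equation}
 |(w,\dv\cN)_{-a}|\le CD^{1+\gamma}.
 \label{eq:wn}
\end{equation}
Thus $\frac{\dd}{\dd t}|w|_{-a}^2\le C\{(1+t)^{-2}+D^\gamma\}|w|_{-a}^2$. It follows that $D_t\le C_1D_0$ as long as $D\le\eps_1$ and $\int_0^tD^\gamma\le1$. By continuity, $D_t\le C_1D_0$ on $[0,N^\beta]$ on the event
\[
 \Omega=\{C_1D_0<\eps_1,\ N^\beta(C_1D_0)^\gamma<1\}.
\]
Independence gives $\E|\widehat w_0(\xi)|^2\le1/N$, so $\E D_0\le C/N$. Moving one particle changes $D_0^{1/2}$ by at most $C/N$. McDiarmid's inequality then gives $\E D_0^j\le C_jN^{-j}$ for all $j>0$. Since $\beta<\gamma$, we get $\mathbb P(\Omega^c)\le CN^{-2}$. All quantities in the theorem are bounded, so $\Omega^c$ is negligible. Below, $\E'$ denotes expectation restricted to $\Omega$.

\emph{Step 2: decay of the noise.} Fix $0\le t\le N^\beta$ and put $R=(1+t)^{1/(2a)}$. The definition of $\beta$ gives
\begin{equation}
 (1+t)R\le CN^\gamma,\qquad(1+t)R^{3/2}\le CN^{1/2}.
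 \label{eq:window}
\end{equation}
The second bound uses $\gamma(2d+5)/(2d+4)<1/2$. Let $\Pi_R$ project onto the frequencies $|\xi|\le R$, and set
\[
 Y=\norm{(1-\Pi_R)w_0}_{-a},\qquad Z=\norm{\Pi_Rw_0}_{1-a}.
\]
Summing over frequencies gives $\E Y^2\le C/(NR)$ and $\E Z^2\le CR/N$.

Write $z_\tau=S(\tau,0)\Pi_Rw_0$ and $r_\tau=w_\tau-z_\tau$, so that $\partial_\tau r=\cL_\tau r-\dv\cN$. By \eqref{eq:decay}, $\norm{z_\tau}_{1-a}\le CZ$ and $\norm{z_t}_{-a}\le CZ/R$. Hence $|(z,\dv\cN)_{-a}|\le CZD$. Together with \eqref{eq:lin} and \eqref{eq:wn}, Gronwall's inequality gives, on $\Omega$,
\[
 \norm{r_t}_{-a}^2\le C\big(Y^2+tD_0^{1+\gamma}+tZD_0\big).
\]
Taking expectations and using \eqref{eq:window},
\begin{equation}
 \E'D_t\le C\Big(\frac1{NR}+\frac t{N^{1+\gamma}}+\frac{tR^{1/2}}{N^{3/2}}\Big)\le\frac C{N(1+t)^{1/(d+1)}}.
 \label{eq:Dt}
\end{equation}
Proposition~\ref{prop:pop} and $\norm{\nu_\kappa-\nu}_0\le C/N$ now give \eqref{eq:mmd}.

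\emph{Step 3: the velocity.} Apply \eqref{eq:decay} with $s'=-2a$ to \eqref{eq:duhamel}. Take $s=-a$ for $(1-\Pi_R)w_0$, $s=1-a$ for $\Pi_Rw_0$, and $s=-a-1$ for the forcing. On $\Omega$,
\[
 \norm{w_t}_{-2a}\le C(1+t)^{-1/2}(Y+Z/R)+C(1+t)^{1/2}R\,D_0.
\]
By \eqref{eq:window}, $\E'\norm{w_t}_{-2a}^2\le C/(NR(1+t))$. Next, \eqref{eq:u} and \eqref{eq:lip} give
\[
 \int|u|^2\dd\mu_t^N=\int|u|^2\dd\bar\mu_t+\int|u|^2\dd w_t\le C\norm{w_t}_{-2a}^2+CD_t^{3/2}.
\]
Here $\E'D_t^{3/2}\le CN^{-3/2}\le C/(NR(1+t))$. Since $\norm{v[\bar\mu_t]}_\infty\le C(1+t)^{-\lambda}$, this proves \eqref{eq:vel}.

\emph{Step 4: the expansion.} Applying \eqref{eq:decay} with $s'=-s_*$ to \eqref{eq:duhamel} gives
\begin{equation}
 \norm{w_t}_{-s_*}\le C(1+t)^{-\lambda}D_0^{1/2}+C\int_0^t(1+t-\tau)^{-\lambda}D_\tau\dd\tau.
 \label{eq:square}
\end{equation}
By \eqref{eq:Dt} and $\lambda\ge2$, the restricted expectation of the integral is at most $CN^{-1}(1+t)^{-1/(d+1)}$. Finally, $\mu_t^N-\nu-\kappa(\Leb-\nu)=w_t+(\bar\mu_t-\nu_\kappa)$. Proposition~\ref{prop:pop} gives \eqref{eq:exp}.
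\end{proof}

\section{Joint Entropy on Horizons of Order \texorpdfstring{$N$}{N}}
\label{app:entropy}

Keep the notation of Appendix~\ref{app:terminal}. Write $\sigma=\nabla\log\bar\mu_t$, $q=q_{\bar\mu_t}$, $b=b_{\bar\mu_t}$, and $\cA U=\dv U+\sigma\cdot U$. At a particle, the divergences of $u$ and $u_0$ are defined by the quotient rule with $\nabla K_h(0)=0$. Note that $\overline L_h$ is $C^2$.

\begin{lemma}[Coercivity without quadrature]
\label{lem:coercive}
If $h$ and then $\eps_1$ are small enough, $D\le\eps_1$ implies $\int\cA u\dd\mu^N\ge cD$.
\end{lemma}

\begin{proof}
Since $u$ is Lipschitz, $\int\cA u\dd\bar\mu=0$. We must therefore bound $\int\cA u\dd w$ from below.

First consider the quadratic form $I(w)=\int\cA u_0\dd w$ for smooth mean-zero $w$. In this paragraph, constants are independent of $h$. By Proposition~\ref{prop:pop}, for any fixed $k$ we may assume that $\bar\mu_t$ is bounded in $C^{k+3}$. Then $q=\bar\mu+O(h^2)$ and $b=\sigma+O(h^2)$ in $C^k$. Integration by parts and $Q_w=\rho_w-h^2\Delta\rho_w$ give
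\[
 I(w)=\int\frac{(\nabla\rho_w-b\rho_w)\cdot(\nabla w-\sigma w)}q+h^2\int\Delta\rho_w\,\frac bq\cdot(\nabla w-\sigma w).
\]
Put $y=\Lambda^{-a-1}w$. For multi-indices of order at most one, \eqref{eq:c3} gives
\begin{equation}
 \int\phi\,\partial^i\rho_w\,\partial^jw=\int\phi\,\partial^iy\,\partial^jy+O(h)\norm\phi_{C^k}\norm y_1^2.
 \label{eq:transfer}
\end{equation}
This handles the first integral. In the second, integrate one derivative of $\Delta\rho_w$ by parts. The result consists of terms as in \eqref{eq:transfer} and the terms
\[
 \langle\partial_lw,\dv(q^{-1}b\,\Lambda^{-2a-2}\partial_lw)\rangle_0,\qquad l=1,\ldots,d.
\]
These are $O(\norm y_1^2)$ by \eqref{eq:c2} with $\tau=a+1$. Since $\int y=0$ and $\bar\mu$ is bounded above and below, the Poincar\'e inequality gives, for small $h$,
\[
 I(w)=\int\bar\mu\,|\nabla(y/\bar\mu)|^2+O(h)\norm y_1^2\ge c\norm y_1^2\ge c\norm w_{-a}^2.
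\]

This inequality extends to $w=\mu^N-\bar\mu$ by mollification. Indeed, the term $q^{-1}b\cdot\nabla Q_w$ in $\cA u_0$ produces an integral of the form \eqref{eq:sym}, and its other terms are bounded linear maps from $H^{-a}$ to $H^a$.

It remains to compare $u$ with $u_0$. The quotient rule gives
\[
 \dv u=\frac{-\Delta\rho_w+Q_w\dv b+(b-u)\cdot\nabla Q_w-u\cdot\nabla q}{q+Q_w}.
\]
Subtracting the part linear in $w$, we find
\[
 \cA u-\cA u_0=U\cdot\nabla Q_w+\phi,\qquad U=\frac{b-u}{q+Q_w}-\frac bq,
\]
where $\norm\phi_a\le CD$ by the algebra property. Lemma~\ref{lem:nonlin} gives $\norm U_a\le CD^{1/2}$ and $\norm{\nabla U}_\infty\le CD^\gamma$. By \eqref{eq:cubic}, $\int\cA u\dd w\ge cD-CD^{1+\gamma}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The flow is smooth on the invariant, full-measure set of configurations with distinct points. Let $p_t^N$ be the joint density, and put
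\[
 \Gamma_t=\log\frac{p_t^N}{\bar\mu_t^{\otimes N}}(X(t)),\qquad\Gamma_0=0.
\]
The self-contributions to $\nabla\rho_{\mu^N}(x_i)$ and $Q_{\mu^N}(x_i)$ do not vary with $x_i$. The divergence in $x_i$ of the $i$th velocity is therefore
\[
 (\dv v[\mu^N])(x_i)+\frac{\Delta\overline L_h(0)}{Nq_{\mu^N}(x_i)}.
\]
This is bounded over all configurations, because $K_h$ is bounded below. Liouville's formula and $\partial_t\log\bar\mu_t=-\cA v[\bar\mu_t]$ give $|\dot\Gamma_t|\le CN$ at all times. When $D_t\le\eps_1$, they give, with Lemma~\ref{lem:coercive},
\begin{equation}
 \dot\Gamma_t=-N\int\cA u\dd\mu_t^N-\frac{\Delta\overline L_h(0)}N\sum_i\frac1{q_{\mu_t^N}(X_i)}\le-c_2ND_t+C_2.
 \label{eq:gamma}
\end{equation}

Let $\tau=\inf\{t:D_t\ge\eps_1\}$. We use \eqref{eq:gamma} to show that an early exit is unlikely. Since velocities are bounded and $G$ is Lipschitz, $|\dot D_t|\le C$. Choose a time grid of fixed mesh, between whose points $D$ varies by at most $\eps_1/2$. If $\tau\le T$, the last grid time $t_n\le\tau$ satisfies $D_{t_n}\ge\eps_1/2$ and $\Gamma_{t_n}\le C_2T$. A change of measure and McDiarmid's inequality give
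\[
 \mathbb P(D_{t_n}\ge\eps_1/2,\ \Gamma_{t_n}\le C_2T)\le e^{C_2T}\,\bar\mu_{t_n}^{\otimes N}\big(\norm{\mu_x^N-\bar\mu_{t_n}}_{-a}^2\ge\eps_1/2\big)\le Ce^{C_2T-c_3N}.
\]
For $T\le c_3N/(2C_2)$, a union bound yields $\mathbb P(\tau\le T)\le Ce^{-c_3N/3}$. Integrate \eqref{eq:gamma} on $\{\tau>T\}$, and use $|\dot\Gamma|\le CN$ and $D\le C$ on the complement. This gives
\begin{equation}
 \KL(p_T^N\|\bar\mu_T^{\otimes N})+c_2N\int_0^T\E D_t\dd t\le CT.
 \label{eq:kl}
\end{equation}

We always have $\mathsf V_N(t)\le C(1+t)^{-2\lambda}+CD_t$. This follows from \eqref{eq:lip} when $D_t\le\eps_1$, and from boundedness otherwise. Also, \eqref{eq:square} holds for $t\le T$ on $\{\tau>T\}$. Integrating these bounds and using \eqref{eq:kl} and Proposition~\ref{prop:pop} proves \eqref{eq:long}.

Finally, $x\mapsto W_1(\mu_x^N,\bar\mu_T)$ has bounded differences $C/N$. Under $\bar\mu_T^{\otimes N}$ it is therefore sub-Gaussian with variance proxy $C/N$, and its mean is at most $Ce_N$~\citep[Theorem 1]{fournier2015}. The variational formula for relative entropy and \eqref{eq:kl} give $\E W_1(\mu_T^N,\bar\mu_T)\le Ce_N+C\sqrt{T/N}$. Since $W_1(\bar\mu_T,\nu)\le C(1+T)^{-\lambda}+C/N$, this proves \eqref{eq:w1}.
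\end{proof}

\section{Proofs of the Evaporation Results}
\label{app:evap}

We return to the original time variable and measure lengths in units of $h$. Put $x_i=X_i/h$, $r_{ij}=|x_i-x_j|$, and $f(x)=M_\nu(hx)/h$. The dynamics are
\begin{equation}
 \dot x_i=f(x_i)+s_i,\qquad s_i=\frac1{q_i}\sum_{j\ne i}(x_i-x_j)e^{-r_{ij}}.
 \label{eq:scaled}
\end{equation}
With the mask, $q_i=\sum_{j\ne i}e^{-r_{ij}}$. Without it, $q_i$ is larger by one. In both cases
\begin{equation}
 \mathcal E=\sum_{i<j}(1+r_{ij})e^{-r_{ij}}\qquad\text{satisfies}\qquad\nabla_{x_i}\mathcal E=-q_is_i.
 \label{eq:E}
\end{equation}

\subsection{Divergence in every dimension}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
(i) Let $g=\min_{i\ne j}r_{ij}$, and suppose $g\ge\log(8N^3)$. Join two particles if their distance is at most $2g$. Let $\mathcal C$ be the component containing a closest pair, and let $x_*$ be one of its points. Then $|x_i-x_*|\le2Ng$ for $i\in\mathcal C$. Symmetrizing over pairs inside $\mathcal C$ gives
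\[
 \sum_{i\in\mathcal C}q_is_i\cdot(x_i-x_*)\ge g^2e^{-g}-4N^3g^2e^{-2g}\ge\tfrac12g^2e^{-g}.
\]
Hence some $i$ has $q_i|s_i|\ge ge^{-g}/(4N^2)$. Since $q_i\le Ne^{-g}$, the same $i$ has $|s_i|\ge g/(4N^3)$. By \eqref{eq:E},
\[
 \dot{\mathcal E}\le-\frac12\sum_iq_i|s_i|^2+\frac12\norm f_\infty^2\sum_iq_i\le-\Big(\frac{g^2}{32N^5}-\frac{N^2\norm f_\infty^2}2\Big)e^{-g}.
\]
For every configuration, $e^{-g}\le\mathcal E\le N^2(1+g)e^{-g}$. Thus $y=-\log\mathcal E$ always satisfies $y\le g$. Moreover, there are $g_1,c>0$ such that $g\ge g_1$ implies $y\ge g/2$ and $\dot y\ge cy$. If $g\ge2g_1$ at some time, then $y\ge g_1$ from that time on, and $y$ grows exponentially. So do $g$ and $\max_i|\dot x_i|\ge g/(4N^3)-\norm f_\infty$.

(ii) Put the origin in the subspace, and let $Z_i$ be the projection of $X_i$ onto its orthogonal complement. The point $X_i+M_\nu(X_i)$ lies in the subspace. Hence $\dot Z_i=-\sum_jW_{ij}Z_j$, where the matrix $W$ of masked weights has unit row sums and zero diagonal. The map $\widetilde W$ that it induces on $\R^N/\R\mathbf 1$ has trace $\operatorname{tr}W-1=-1$. The matrix $Y$ with rows $Z_i-Z_N$, $i<N$, solves $\dot Y=-\widetilde WY$. By Liouville's formula, $\det(YY^\top)^{1/2}$ equals $e^t$ times its initial value. The codimension assumption makes this value positive for almost every configuration.
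\end{proof}

\subsection{Evaporation on the line}

\begin{proof}[Proof of Theorem~\ref{thm:evap}(i)]
\emph{Step 1: the data term.} Put $\theta=h\ell\le1/25$ and $\eps=1/10$. The value $f(x)$ is the mean of a random variable $z$ with density proportional to $e^{-|z|}\nu(hx+hz)$. Monotone likelihood ratio comparison with the densities proportional to $e^{-|z|\pm\theta z}$ gives
\[
 |f|\le\frac{2\theta}{1-\theta^2}\le\eps.
\]
Also, $f'(x)$ is the covariance of $z$ with $h(\log\nu)'(hx+hz)$, which is bounded by $\theta$. Since $e^{-\theta|z|}\le\nu(hx+hz)/\nu(hx)\le e^{\theta|z|}$,
\[
 |f'|\le2\theta\,\E|z|\le\frac{2\theta(1+\theta)}{(1-\theta)^2}\le\eps.
\]
Label the particles so that $x_1<\cdots<x_N$. This order is preserved. Let $g_j=x_{j+1}-x_j$ for $j<N$, and set $g_N=\infty$. By Proposition~\ref{prop:high}(i), it suffices to prove that every $g_j$ tends to infinity.

\emph{Step 2: a slowly moving barrier.} Let $C_*=4^N(N+1)$ and define, for $j,k<N$,
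\[
 \Psi_j=x_j-4^j\max(g_j,C_*),\qquad\Theta_k=\max_{j\le k}\Psi_j.
\]
These functions are locally Lipschitz in time. We claim that
\begin{equation}
 \dot\Theta_k\le2\eps\quad\text{almost everywhere}.
 \label{eq:barrier}
\end{equation}
It suffices to bound $\dot\Psi_j$ at a maximizing index $j$. If $j\ge2$, then $\Psi_j\ge\Psi_{j-1}$ gives
\[
 (1+4^{j-1})\max(g_{j-1},C_*)\ge4^j\max(g_j,C_*),
\]
and hence $g_{j-1}\ge2\max(g_j,C_*)$. Particles to the right of $x_j$ contribute nonpositively to $s_j+g_j$, and $q_j\ge e^{-g_j}$. Therefore
\[
 s_j+g_j\le e^{g_j}\sum_{i<j}(r_{ij}+g_j)e^{-r_{ij}}\le2N\sup_{r\ge2C_*}re^{-r/2}\le\eps.
\]
For $j=1$ the sum is empty and the conclusion is the same. Thus $\dot x_j\le2\eps-g_j$.

If $n_i$ is the distance from $x_i$ to its nearest neighbor, then
\[
 |s_i|\le n_i+\sum_{l\ne i}(r_{il}-n_i)e^{-(r_{il}-n_i)}\le n_i+N.
\]
It follows that $\dot x_{j+1}\ge-\eps-g_j-N$, so $\dot g_j\ge-N-1$. If $g_j<C_*$, then $\dot\Psi_j=\dot x_j\le2\eps$. If $g_j\ge C_*$, then $\dot\Psi_j\le2\eps-C_*+4^j(N+1)\le2\eps$. This proves \eqref{eq:barrier}.

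\emph{Step 3: an exposed particle advances.} Fix $k<N$ and suppose that $g_{k+1}\to\infty$, which holds by convention for $k=N-1$. Write $g=g_k$ and define
\[
 \Phi=x_{k+1}+\tfrac12\log\min(g,1).
\]
We claim that, for every $Y\ge1$ and almost every sufficiently large $t$,
\begin{equation}
 g\le Y\quad\Longrightarrow\quad\dot\Phi\ge3\eps.
 \label{eq:advance}
\end{equation}
Summarize the particles on either side of the pair by
\begin{align*}
 A&=\sum_{j<k}e^{-r_{jk}},&B&=\sum_{j<k}r_{jk}e^{-r_{jk}},\\
 A'&=\sum_{j>k+1}e^{-r_{j,k+1}},&B'&=\sum_{j>k+1}r_{j,k+1}e^{-r_{j,k+1}}.
\end{align*}
All four numbers lie in $[0,N]$, and $A',B'\to0$. We have
\[
 s_{k+1}=\frac{e^{-g}\{g(1+A)+B\}-B'}{e^{-g}(1+A)+A'},\qquad
 s_k=\frac{B-e^{-g}\{g(1+A')+B'\}}{A+e^{-g}(1+A')}.
\]
These expressions are smooth in $(g,A,B,A',B')\in[0,Y]\times[0,N]^4$, and they agree at $g=0$. Hence $s_{k+1}$ and $(s_{k+1}-s_k)/g$ are uniformly continuous on this compact set. Up to errors $o(1)$ as $t\to\infty$, we may evaluate them at $A'=B'=0$. There, with $\eta=B/(1+A)\ge0$,
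\[
 s_{k+1}=g+\eta,\qquad s_k\le e^g\eta,\qquad\frac{s_{k+1}-s_k}g\ge1-2\eta\quad\text{if }g\le1.
\]
For $g\le1$, Step 1 now gives
\[
 \dot x_{k+1}+\frac{\dot g}{2g}\ge-\eps+\eta+\frac{1-2\eta-\eps}2-o(1)=\frac7{20}-o(1).
\]
For $1\le g\le Y$, it gives $\dot x_{k+1}\ge1-\eps-o(1)$. Both bounds eventually exceed $3\eps$, which proves \eqref{eq:advance}.

\emph{Step 4: induction on the gaps.} Let $H=\Phi-\Theta_k$. If $g_k>Y\ge1$, then $H\ge x_{k+1}-x_k>Y$, because $\Theta_k\le x_k$. So at almost every large time with $H\le Y$, we have $g_k\le Y$, and \eqref{eq:barrier} and \eqref{eq:advance} give $\dot H\ge\eps$. Therefore $\liminf_{t\to\infty}H\ge Y$. Since $Y$ is arbitrary, $H\to\infty$. On the other hand,
\[
 H\le x_{k+1}-\Psi_k=g_k+4^k\max(g_k,C_*).
\]
Thus $g_k\to\infty$. Downward induction from $k=N-1$ completes the proof.
\end{proof}

\subsection{Confinement without the mask}

\begin{proof}[Proof of Theorem~\ref{thm:evap}(ii)]
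Label the particles in increasing order. By reflection, it suffices to bound $x_N$ from above. Since $\nu$ is integrable, the limit of $(\log\nu)'$ at $+\infty$ is negative. Dominated convergence in the representation of Step 1 gives $f(x)\to-c<0$ as $x\to+\infty$. Without the mask, $1\le q_i\le N$, so $|s_i|\le N$ and all speeds are at most $N+1$. Fix $T$ with $cT>1+\sqrt{T(N^2+1)}$.

Suppose $x_N(t_0)\ge R$. At time $t_0$, the interval $[R/2,R]$ contains a particle-free open interval of length at least $R/(2N+2)$. Let $\mathcal C$ be the set of particles to its right, which includes particle $N$. Let $\mathcal E_{\mathcal C}$ be the energy \eqref{eq:E} restricted to $\mathcal C$. On $[t_0,t_0+T]$, uniformly as $R\to\infty$, every $i\in\mathcal C$ satisfies
\[
 f(x_i)=-c+o(1),\qquad\partial_{x_i}\mathcal E_{\mathcal C}=-q_is_i+o(1).
\]
The energy is translation invariant, so the constant drift $-c$ does not change it. Hence $\dot{\mathcal E}_{\mathcal C}\le-s_N^2+o(1)$. Since $0\le\mathcal E_{\mathcal C}\le N^2$, for large $R$ we get $\int_{t_0}^{t_0+T}s_N^2\le N^2+1$. By the Cauchy--Schwarz inequality,
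\[
 x_N(t_0+T)-x_N(t_0)\le-cT+1+\sqrt{T(N^2+1)}<0.
\]
Thus $x_N$ decreases over any period of length $T$ that starts above a fixed level. Its speed is bounded, so $\sup_tx_N(t)<\infty$.
\end{proof}

\end{document}
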